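# MINIMAX RATES FOR KERNEL META-LEARNING IN A SHARED SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel meta-learner can confine all tasks to one $p$-dimensional function space, learn an initial function there, and adapt it by gradient descent. For a space spanned by inducing points, a recent analysis bounds the excess transfer risk by terms of order $p^{-\alpha}+\sqrt{p/M}+n^{-1/2}$. Here there are $M$ tasks with $n$ observations each, and the kernel eigenvalues decay as $j^{-1-\alpha}$. We determine the optimal rates, with no logarithmic gap. The minimax risk is $p^{-\alpha}+M^{-\alpha/(1+\alpha)}+n^{-(1+\alpha)/(2+\alpha)}$ for inducing points, and $p^{-1-\alpha}+n^{-(1+\alpha)/(2+\alpha)}$ for unrestricted shared spaces. Our full bounds are also sharp in the noise level, the norm of the common function and the spread of the tasks around it. Every task may have its own input distribution. Both rates are attained by early-stopped gradient descent from a closed-form initial function. We also improve the guarantee for the original algorithm under its original hypotheses.

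## 1 INTRODUCTION

A shared function space reduces adaptation to a regression problem with $p$ coefficients, and it allows one initial function to be reused across tasks. Anonymous (2026), abbreviated LSS below, build such a space from inducing points. Their main result, Theorem 3 with Corollary 5, bounds the excess transfer risk at a selected depth by

$$\mathcal A^*_{\rm sub}+\widetilde O\Big(p^{-\alpha}+\sqrt{pd/M_0}+\sqrt{(pd+D)/M}+n^{-1/2}\Big).\tag{1}$$

Here $M_0$ and $M$ count pre-training and meta-training tasks, $d$ is the latent dimension, and $D$ counts the remaining representation parameters. The term $\mathcal A^*_{\rm sub}$ is a difference of expected empirical losses that is left unevaluated. No lower bound accompanies (1), and the rate does not improve when the tasks are close to each other.

We ask what the best possible rate is, and whether inducing points attain it. The difficulty is that the spectral condition holds only on average over tasks. An individual task may place both its inputs and its deviation from the common function where the shared space is weakest.

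This paper makes three contributions.

1. We sharpen (1) for the LSS algorithm itself. The term $\mathcal A^*_{\rm sub}$ and the term involving $M$ disappear, and $\sqrt{pd/M_0}$ becomes $pd/M_0$.
2. We find the minimax risk of inducing-point learners, up to constants, jointly in $p,M,n$ and the three scale parameters.
3. We do the same for all learners with a $p$-dimensional shared space. This shows that inducing points lose a factor $p$ in approximation.

For $M_0=M$ and constant norms and noise, the results read as follows.

| Learner | Excess transfer risk |
|---|---|
| LSS algorithm (Corollary 3) | $\widetilde O(p^{-\alpha}+pd/M+\min\{n^{-1/2},p/n\})$ |
| Best inducing-point learner (Theorem 6) | $\Theta(p^{-\alpha}+M^{-\alpha/(1+\alpha)}+n^{-(1+\alpha)/(2+\alpha)})$ |
| Best shared-space learner (Theorem 6) | $\Theta(p^{-1-\alpha}+n^{-(1+\alpha)/(2+\alpha)})$ |

## 2 RELATED WORK

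**Learning a shared initialization.** Denevi et al. (2019) learn a bias vector for Lipschitz losses, with square-root rates in $n$ and $M$. Konobeev et al. (2021) give matching bounds for Gaussian tasks in fixed-design linear regression. We treat squared loss, random designs and a limited shared dimension.

**Kernel transfer and multi-task learning.** The single-task exponent $(1+\alpha)/(2+\alpha)$ is classical (Caponnetto & De Vito, 2007). Wang et al. (2023) obtain minimax transfer rates for tasks that are close in RKHS norm, using the full RKHS and one input distribution common to all tasks. Meunier et al. (2023) assume that the tasks lie exactly in a low-dimensional subspace. Our initial function is the multi-task ridge estimator of Evgeniou & Pontil (2004), whose information gain is studied by Sessa et al. (2023). We analyze it through an identity from online ridge regression (Azoury & Warmuth, 2001; Zhdanov & Kalnishkan, 2013).

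**Inducing points and random features.** For one input distribution, well-chosen landmarks give squared error $p^{-1-\alpha}$ up to logarithms (Rudi et al., 2015; see also arXiv:2612.40473). Our lower bound shows that this fails when the input distribution varies with the task. We select points with the rejection sampler for randomly pivoted Cholesky (Epperly & Moreno, 2023). Trace rates for that method are known (Epperly, 2026; Divan & Gilles, 2026), and the latter paper also argues through determinants. Our Gaussian feature bound adapts the range-finder argument of Halko et al. (2011).

**Early stopping.** Raskutti et al. (2014) establish optimal stopping for a single task. Our adaptation bound combines on-average stability (Lei & Ying, 2020) with the exchangeability argument that Mourtada & Rosasco (2022) use for ridge regression.

## 3 METHOD

The method has two variants. Variant I uses inducing points and the same test-time update as LSS. Variant II uses Gaussian features, half of which depend on the meta-training data.

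### 3.1 RKHS preliminaries and task model

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\phi(x)=k(\cdot,x)$. When a fixed feature extractor is present, $\mathcal X$ is its latent space.

Tasks are i.i.d. A task $S$ generates i.i.d. pairs with $X\sim P_S$ and $Y=f_S^*(X)+\varepsilon$. There are $M_0$ pre-training tasks and $M$ meta-training tasks, each with $n$ support and $n$ query observations. A fresh task provides $n$ support observations $(X_S,Y_S)$. Our algorithm uses only support sets, whereas the lower bounds allow all the data.

**Assumption 1.** Let $\alpha,B,V,\sigma>0$ and $C_\alpha\ge1$, and put $b=1+\alpha$.

1. The operator $C=\mathbb E_S\mathbb E_{X\sim P_S}[\phi(X)\otimes\phi(X)]$ has eigenvalues $\lambda_j\le C_\alpha j^{-b}$.
2. Almost surely $f_S^*=f_0+h_S$, where $f_0$ is fixed, $\|f_0\|_{\mathcal H}\le B$ and $\|h_S\|_{\mathcal H}\le V$.
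3. $\mathbb E[\varepsilon\mid X,S]=0$ and $\mathbb E[\varepsilon^2\mid X,S]\le\sigma^2$.

The norm condition of LSS is the case $f_0=0$, $V=B$. The dependence between $h_S$ and $P_S$ is arbitrary. The excess transfer risk of a predictor $\widehat f_S$ is

$$\mathcal R=\tfrac12\,\mathbb E\|\widehat f_S-f_S^*\|^2_{L^2(P_S)},$$

with the expectation taken over all randomness. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$ and $C_\alpha$.

For inducing points $Z$, let $P_Z$ be the projection onto $\mathcal H_{k,Z}=\operatorname{span}\{\phi(z):z\in Z\}$, and set

$$\phi_Z(x)=K_{ZZ}^{-1/2}k(Z,x),\qquad g_Z(x)=\|(I-P_Z)\phi(x)\|^2,\qquad R(Z)=\mathbb E_S\mathbb E_{X\sim P_S}\,g_Z(X).\tag{2}$$

The Gram matrix of a feature map $\psi$ on the support inputs of task $m$ is $K_m^\psi$, and $K_m=K_m^\phi$. For a positive operator $A$ we write

$$\|y\|_A^2=\langle y,Ay\rangle,\qquad \operatorname{df}(A)=\operatorname{tr}[A(I+A)^{-1}],\qquad \operatorname{tail}_q(A)=\sum_{j>q}\lambda_j(A).$$

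Finally, $\Gamma(s)=\log\det(I+sC)$.

### 3.2 Pre-training and shared initialization

**Variant I.** Start from $Z=\emptyset$ and read one input $x$ from each pre-training task in turn. Add $x$ to $Z$ with probability $g_Z(x)$, and stop if $|Z|=p$. Put $\mathcal G=\mathcal H_{k,Z}$ and $\psi_1=\phi_Z$.

**Variant II.** Let $q=\lfloor(p-1)/12\rfloor$, so that $q+1\ge p/12$. For $\xi:\mathcal X\to\mathcal H$ with $\|\xi\|\le1$, let $\mathsf g$ be a vector of $6q$ independent centered Gaussian processes with covariance $\langle\xi(x),\xi(x')\rangle$. Define the clipped sketch

$$\operatorname{Sk}(\xi)(x)=(24q)^{-1/2}\,\mathsf g(x)\,\mathbf 1\{\|\mathsf g(x)\|^2\le24q\},\tag{3}$$

which is the zero map if $q=0$. Put $\mathcal G=\mathcal H$ and $\psi_1=\operatorname{Sk}(\phi)$.

Both variants take two scales $s,t>0$. Let $\Phi_m:\mathcal G\to\mathbb R^n$ evaluate a function at the support inputs of task $m$. With $u=t/(nM)$ and $W_m=I+\frac snK_m^{\psi_1}$, define

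$$\widehat f_j=\arg\min_{f\in\mathcal G}\Big\{\frac{\|f\|^2}{u}+\sum_{m\le j}\|Y_m-\Phi_mf\|^2_{W_m^{-1}}\Big\},\qquad 
\Omega_j=\Big(\frac Iu+\sum_{m\le j}\Phi_m^*W_m^{-1}\Phi_m\Big)^{-1}.\tag{4}$$

Thus $\widehat f_j=\Omega_j\sum_{m\le j}\Phi_m^*W_m^{-1}Y_m$. The weight $W_m^{-1}$ discounts errors that adaptation can repair. Draw $m_*$ uniformly from $\{0,\dots,M-1\}$ and set $\widehat f=\widehat f_{m_*}$ and $\Omega=\Omega_{m_*}$.

### 3.3 Representation update and test-time adaptation

Variant I keeps $\psi=\psi_1$ and sets $\ell=s$. Variant II adds features for the directions in which the common function remains uncertain. With an independent second sketch, it sets

$$\psi_2=\operatorname{Sk}\big(u^{-1/2}\Omega^{1/2}\phi\big),\qquad \ell=s+t/M,\qquad \psi=\ell^{-1/2}\big(\sqrt s\,\psi_1,\ \sqrt{t/M}\,\psi_2\big).\tag{5}$$

In both cases $\|\psi\|\le1$. Let $\Psi$ have rows $\psi(X_{S,i})^\top$. Adaptation from $f^{(0)}$ is the iteration

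$$f^{(j+1)}=f^{(j)}+\frac\tau n\,\psi^\top\Psi^\top\big(Y_S-f^{(j)}(X_S)\big).\tag{6}$$

> **Algorithm 1: Learning a shared space and adapting in it.**
> **Input:** training tasks, dimension $p$, scales $s,t$.
> 1. **Pre-training.** Construct $\mathcal G$ and $\psi_1$.
> 2. **Shared initialization.** Compute $\widehat f$ and $\Omega$ from (4).
> 3. **Representation update.** Form $\psi$ and $\ell$.
> 4. **Meta-test.** Run (6) from $f^{(0)}=\widehat f$ for $T=\lceil\ell\rceil$ steps with $\tau=\ell/T$.

The predictors of Variant I lie in $\mathcal H_{k,Z}$. Those of Variant II lie in the span of $\widehat f$ and the coordinates of $\psi$, which has dimension at most $12q+1\le p$.

## 4 THEORY

We begin with the approximation error of the inducing points, and then treat adaptation on one task. Averaging over tasks gives the uniform bounds, which Section 4.4 shows to be optimal. The appendices contain all proofs.

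### 4.1 Approximation by the induced space

**Proposition 1** (Approximation by sampled inducing points)**.** *Let $\bar p=\min\{p,M_0^{1/b}\}$. Under Assumption 1, Variant I produces a set $Z$ for which there is $f_Z\in\mathcal H_{k,Z}$, depending only on pre-training and the task distribution, with $\|f_Z\|\le B$ and*

$$\mathbb ER(Z)\lesssim\bar p^{-\alpha},\qquad \mathbb E\|f_0-f_Z\|_C^2\lesssim B^2\bar p^{-1-\alpha}.\tag{7}$$

The trace $R(Z)$ controls the task-specific parts $h_S$. The common function does not vary with $P_S$, and it gains a further factor $1/\bar p$. Neither bound involves the input dimension or the conditioning of $K_{ZZ}$.

### 4.2 Task-conditional excess transfer risk

**Theorem 2** (Task-conditional excess transfer risk)**.** *Fix a task with noise as in Assumption 1, a finite-dimensional feature map with $\|\psi\|\le1$, and an initial function. Suppose $f^{(0)},f_S^*\in L^2(P_S)$. Let $0<\tau\le1$, $T\ge1$ and $\kappa=\tau T/n$. Averaging over the support set,*

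$$\mathbb E\|f^{(T)}-f_S^*\|^2_{L^2(P_S)}\le\frac{(1+4\kappa)^2}{n}\,\mathbb E\big\|(f_S^*-f^{(0)})(X_S)\big\|^2_{(I+\kappa K_S^\psi)^{-1}}+\frac{2(1+\kappa)\sigma^2}{n}\,\mathbb E\operatorname{df}(\kappa K_S^\psi).\tag{8}$$

*Suppose also that $f^{(0)}=\psi^\top\beta_0$ and $\tau T\le n$. Let $\psi^\top\bar\beta_S$ be the $L^2(P_S)$ projection of $f_S^*$ onto the features, $r_S$ its residual, and $\Sigma_S=\mathbb E_{P_S}[\psi\psi^\top]$. Then*

$$\tfrac12\mathbb E\|f^{(T)}-f_S^*\|^2_{L^2(P_S)}\le\Big(\frac12+\frac{8\tau T}{n}\Big)\|r_S\|^2_{L^2(P_S)}+\frac{25\|\beta_0-\bar\beta_S\|^2}{\tau T}+\frac{2\sigma^2\operatorname{df}(\tau T\Sigma_S)}{n}.\tag{9}$$

Inequality (9) holds conditionally on any training procedure, including one that learns the feature extractor. In Theorem 3 of LSS the residual grows with depth as $\tau T/\sqrt n$; here it grows as $\tau T/n$. No covering number or lower bound on Hessian eigenvalues is needed.

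### 4.3 Uniform excess transfer risk and stopping

We first apply Theorem 2 to the unmodified LSS algorithm. Write $\mathcal R^u(T)$ for its risk conditional on pre-training, and $R_0$ for the assumed bound on its initial head.

**Corollary 3** (The original algorithm)**.** *Under the hypotheses of Corollary 5 of LSS, for fixed $\delta\in(0,1)$, with probability at least $1-\delta$ over pre-training and for all $1\le T\le n/\tau$,*

$$\mathcal R^u(T)\le\widetilde O\Big(p^{-\alpha}+\frac{pd}{M_0}\Big)+\frac{25(R_0+B)^2}{\tau T}+\frac{2\sigma^2\min\{p,\tau T\}}{n}.\tag{10}$$

Taking $\tau T$ of order $\sqrt n$ or $n$ gives the first row of the table. The remaining results concern Algorithm 1 and need only Assumption 1. Define

$$\mathcal T(s,t)=\frac{V^2}{1+s}+\frac{\sigma^2\Gamma(s)}{n}+\frac{B^2}{1+t}+\frac{\sigma^2\Gamma(t)}{nM}.\tag{11}$$

**Theorem 4** (Uniform excess transfer risk)**.** *Let Assumption 1 hold.*

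*(a) If $s\le n$ and $t\le M$, Variant I satisfies $\mathcal R\lesssim\mathcal T(s,t)+V^2\bar p^{-\alpha}+B^2\bar p^{-b}$.*

*(b) If $s\le\min\{n,p^b\}$ and $t\le\min\{nM,\max\{p^b,Mp\}\}$, Variant II satisfies $\mathcal R\lesssim\mathcal T(s,t)$.*

Expression (11) contains two separate trade-offs. One estimates $h_S$ from $n$ observations, and the other estimates $f_0$ from $nM$ observations. To balance them, put $x=NA^2/\sigma^2$ and

$$\nu(A,N)=\min\{N,\ x,\ x^{b/(b+1)}\},\qquad \mathcal E(A,N)=A^2\min\Big\{1,\ \frac1N+\Big(\frac{\sigma^2}{NA^2}\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.\tag{12}$$

**Corollary 5** (Stopping rule)**.** *Take $s=\nu(V,n)$ and $t=\nu(B,nM)$, each capped at the largest value allowed in Theorem 4. Then*

$$\mathcal R\lesssim\mathcal E(V,n)+\mathcal E(B,nM)+\begin{cases}V^2\bar p^{-\alpha}+B^2\bar p^{-b}+B^2/M&\text{for Variant I},\\ V^2p^{-b}+B^2/\max\{p^b,Mp\}&\text{for Variant II}.\end{cases}$$

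For fixed $\delta$, Markov's inequality converts these bounds to the conditional form used in Corollary 3.

### 4.4 Optimal dependence on dimension and task numbers

A *shared-space learner* uses the training data to choose a linear space $\mathcal F$ of functions with $\dim\mathcal F\le p$. After seeing the fresh support set, it returns an element of $\mathcal F$ by any rule. It may randomize, and $\mathcal F$ need not lie in $\mathcal H$. This class contains the LSS algorithm with any learned feature extractor.

An *inducing-point learner* is one with $\mathcal F=\mathcal H_{k,Z}$ for at most $p$ points, placed anywhere in $\mathcal X$. Let $\mathfrak R_{\rm sh}$ and $\mathfrak R_{\rm ind}$ be the minimax risks of the two classes over task distributions satisfying Assumption 1.

**Theorem 6** (Minimax excess transfer risk)**.** *Let $M_0=M$ and $\bar p=\min\{p,M^{1/(1+\alpha)}\}$. For all $p,M,n\ge1$ and $B,V,\sigma>0$,*

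$$\mathfrak R_{\rm ind}\asymp\mathcal E(V,n)+\mathcal E(B,nM)+\frac{V^2}{\bar p^{\,\alpha}}+\frac{B^2}{\bar p^{\,1+\alpha}},\tag{13}$$

$$\mathfrak R_{\rm sh}\asymp\mathcal E(V,n)+\mathcal E(B,nM)+\frac{V^2}{p^{1+\alpha}}+\frac{B^2}{p\max\{p^\alpha,M\}}.\tag{14}$$

*The upper bounds hold for every kernel of Section 3.1. The lower bounds hold, even with bounded labels, for every continuous kernel on $\mathbb R^d$ with $k(x,x)=1$ and $k(x,x')=0$ whenever $\|x-x'\|\ge1$.*

The triangular kernel $(1-|x-x'|)_+$ is one example. The lower bounds for the terms in $V$ use $f_0=0$, so the case $V=B$ is sharp under the norm condition of LSS as well.

The gap between the two classes is polynomial. Take $\alpha=1$ and $B=V=\sigma=1$. To reach risk of order $n^{-2/3}$, an inducing-point learner needs order $n^{2/3}$ points and $n^{4/3}$ tasks. Variant II needs only order $n^{1/3}$ features.

The theorem also measures the value of the initial function. As $M\to\infty$, the norm $B$ drops out of (14) and only the spread $V$ remains.

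## 5 LIMITATIONS AND CONCLUSION

**Limitations.** Algorithm 1 is given the kernel for which Assumption 1 holds, and its tuning uses $B,V,\sigma$ and $\alpha$. In Variant II, $p$ limits the dimension of adaptation but not the cost of evaluating the features. The lower bounds use widely separated inputs, so they do not exclude faster rates for a particular smooth kernel on a bounded domain. We report no experiments.

**Conclusion.** We obtained the minimax transfer risk for inducing points and for general shared spaces, and showed that gradient descent from a learned initial function attains both. The term $p^{-\alpha}$ in (1) is necessary for inducing points, but it is not a necessary cost of sharing a space.

## REFERENCES

Anonymous. Learned shared space for kernel-based meta-learning. Submitted to ICLR 2027, 2026.

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

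A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.

R. Divan and M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.

E. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

E. Epperly and E. Moreno. Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*, 2023.

T. Evgeniou and M. Pontil. Regularized multi-task learning. *KDD*, 2004.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

*Kernel interpolation with continuous randomly pivoted Cholesky.* arXiv:2612.40473.

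M. Konobeev, I. Kuzborskij, and C. Szepesvári. A distribution-dependent analysis of meta-learning. *ICML*, 2021.

Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

D. Meunier, Z. Li, A. Gretton, and S. Kpotufe. Nonlinear meta-learning can guarantee faster rates. arXiv:2307.10870, 2023.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

G. Raskutti, M. Wainwright, and B. Yu. Early stopping and non-parametric regression. *JMLR*, 2014.

A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, and A. Krause. Multitask learning with no regret. arXiv:2308.01744, 2023.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Wang, C. Wang, X. He, and X. Feng. Transfer learning for kernel-based regression. arXiv:2310.13966, 2023.

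F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## A NOTATION AND PRELIMINARIES

Each process in (3) is realized as $\sum_l\gamma_l\langle\xi(x),e_l\rangle$, with an orthonormal basis $(e_l)$ and independent standard Gaussians $\gamma_l$. We set it to zero where the series diverges, which makes it jointly measurable.

**Lemma A.1** (Ridge identity)**.** *Let $W\succ0$, $a>0$, and let $\Psi$ be a bounded linear map from a Hilbert space to $\mathbb R^n$. Then*

$$\|y\|^2_{(W+a\Psi\Psi^*)^{-1}}=\min_\beta\big\{\|y-\Psi\beta\|^2_{W^{-1}}+\|\beta\|^2/a\big\}.$$

*Proof.* Let $z=(W+a\Psi\Psi^*)^{-1}y$. The gradient vanishes at $\beta=a\Psi^*z$, where $y-\Psi\beta=Wz$. Substitution gives the value. □

**Lemma A.2** (Spectral functions)**.** *On positive trace-class operators, each of $\log\det(I+A)$, $\operatorname{df}(A)$ and $\operatorname{tail}_q(A)$ is monotone, and its expectation is at most its value at $\mathbb EA$. Moreover,*

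$$\operatorname{df}(A)\le\log\det(I+A),\qquad \log\det(I+A+A')\le\log\det(I+A)+\log\det(I+A').$$

*Under Assumption 1, $\Gamma(s)\le\min\{s,c_0s^{1/b}\}$ for some $c_0=c_0(\alpha,C_\alpha)$, and $\operatorname{tail}_q(C)\lesssim(q+1)^{-\alpha}$.*

*Proof.* Monotonicity follows from that of the eigenvalues. For concave $h\ge0$ and an eigenbasis $(e_j)$ of $\mathbb EA$, Jensen's inequality gives $\mathbb E\langle e_j,h(A)e_j\rangle\le h(\langle e_j,\mathbb EA\,e_j\rangle)$; now sum over $j$. The tail is the minimum of the linear functions $\operatorname{tr}[(I-\Pi)A]$ over projections of rank at most $q$.

The displayed inequalities follow from $x/(1+x)\le\log(1+x)$ and $(I+A)^{-1}\preceq I$. Finally, $\operatorname{tr}C\le1$ and $\Gamma(s)\le\int_0^\infty\log(1+sC_\alpha x^{-b})\,dx=c_0s^{1/b}$. Summing $C_\alpha j^{-b}$ bounds the tail. □

The matrix $K_S$ has the same nonzero eigenvalues as $\sum_i\phi(X_{S,i})\otimes\phi(X_{S,i})$, whose mean is $nC$. With $q$ as in Section 3.2, it follows that

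$$\mathbb E\log\det\big(I+\tfrac snK_S\big)\le\Gamma(s),\qquad \frac{\mathbb E\operatorname{tail}_q(K_S)}{q+1}\lesssim np^{-b},\qquad e^{-q}\lesssim p^{-b}.\tag{15}$$

## B APPROXIMATION BY THE SHARED SPACE

**Proof of Proposition 1.** Let $N=\min\{M_0,\lfloor(p/(2c_0))^b\rfloor\}$. If $N=0$, then $p<2c_0$ and (7) holds with $f_Z=0$. Otherwise $N\asymp\bar p^{\,b}$ and $\Gamma(N)\le p/2$.

The inputs $X_1,\dots,X_N$ read by the sampler come from different tasks, so they are i.i.d. Run the sampler on them without the size limit, accepting $X_i$ when $U_i<g_{Z_{i-1}}(X_i)$ for independent uniform $U_i$. Write $P_i=P_{Z_i}$.

*Size of $Z_N$.* Suppose that all indices of $A=\{i_1<\dots<i_l\}$ are accepted. Since $g_Z$ decreases as $Z$ grows,

$$U_{i_a}<g_{\{X_{i_1},\dots,X_{i_{a-1}}\}}(X_{i_a})\qquad\text{for }a=1,\dots,l.$$

The right-hand sides multiply to the Gram determinant $\det K_A$, so this event has probability at most $\mathbb E\det K_A$. The determinant identity used in continuous volume sampling (Belhadji et al., 2020) states that $\mathbb E\det K_A=l!\sum_{j_1<\dots<j_l}\lambda_{j_1}\cdots\lambda_{j_l}$. Summing over all $A$ and using $\binom Nl\,l!\le N^l$, we get

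$$\mathbb E\,2^{|Z_N|}\le\prod_j(1+N\lambda_j)=e^{\Gamma(N)}.$$

Hence $\mathbb E|Z_N|\le2\Gamma(N)$ and $\pi:=\mathbb P(|Z_N|>p)\le2^{-p}e^{p/2}\lesssim p^{-b}$.

*Residuals.* Let $\zeta_i=(I-P_{i-1})\phi(X_i)$. Step $i$ adds $\zeta_i\otimes\zeta_i/\|\zeta_i\|^2$ to the projection with probability $\|\zeta_i\|^2$. Therefore

$$\sum_{i=0}^{N-1}\mathbb E\big[(I-P_i)C(I-P_i)\big]=\mathbb EP_N.$$

Taking traces and using that $R(Z_i)$ decreases gives $N\,\mathbb ER(Z_N)\le\mathbb E|Z_N|$. Evaluating the quadratic form at $f_0$ gives $\mathbb E\min_{i<N}\|(I-P_i)f_0\|_C^2\le B^2/N$.

On the event $|Z_N|\le p$, the output $Z$ contains $Z_N$. On that event let $f_Z=P_if_0$ for the minimizing $i$, and otherwise let $f_Z=0$. Then $\mathbb ER(Z)\le2\Gamma(N)/N+\pi$ and $\mathbb E\|f_0-f_Z\|_C^2\le B^2(1/N+\pi)$. This proves (7). □

**Lemma 7** (Clipped sketch)**.** *Fix $n$ inputs, a map $\xi$ with $\|\xi\|\le1$, and $a>0$. Let $\psi=\operatorname{Sk}(\xi)$ and $y=(\langle w,\xi(x_i)\rangle)_{i\le n}$ for some $w\in\mathcal H$. Then*

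$$\mathbb E\|y\|^2_{(I+aK^\psi)^{-1}}\le\|w\|^2\Big(\frac8a+ne^{-q}+\frac{\operatorname{tail}_q(K^\xi)}{q+1}\Big),\qquad \mathbb E\log\det(I+aK^\psi)\le\log\det(I+aK^\xi).$$

*Proof.* For $q=0$, use $\|y\|^2\le n\|w\|^2$. Now let $q\ge1$. Write $K^\xi=AA^\top$, where the $n$ columns of $A$ are orthogonal and have decreasing norms. Then $y=Av$ with $\|v\|\le\|w\|$. The matrix with rows $\mathsf g(x_i)^\top$ has the law of $AG$, where $G$ is an $n\times6q$ standard Gaussian matrix.

Split the columns of $A$, the entries of $v$ and the rows of $G$ after index $l=\min\{2q,n\}$. Put $z=G_1^\dagger v_1$, so that $G_1z=v_1$. The inverse Wishart mean $\mathbb E(G_1G_1^\top)^{-1}=I/(6q-l-1)$ gives $\mathbb E\|z\|^2\le\|v_1\|^2/(3q)$. Since $G_2$ is independent of $z$,

$$\mathbb E\|y-AGz\|^2=\|A_2v_2\|^2+\|A_2\|_F^2\,\mathbb E\|z\|^2\le\frac{\operatorname{tail}_q(K^\xi)}{q+1}\|v\|^2.$$

Here we used $(q+1)\lambda_{2q+1}(K^\xi)\le\operatorname{tail}_q(K^\xi)$ and $3q\ge q+1$.

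Clipping row $i$ replaces its residual by $y_i$. This happens with probability at most $\mathbb P(\chi^2_{6q}>24q)\le(\sqrt2/e)^{6q}\le e^{-q}$, so it adds at most $ne^{-q}\|w\|^2$ in expectation. Lemma A.1 with $\beta=\sqrt{24q}\,z$ now gives the first claim.

For the second claim, zeroing rows can only decrease $\Psi^\top\Psi$, and the unclipped Gram matrix has mean $K^\xi/4$. Apply Lemma A.2. □

## C ANALYSIS OF THE SHARED INITIALIZATION

In this appendix we condition on $\mathcal G$ and $\psi_1$. For the fresh task put $F_S=W_S+\Phi_S\Omega\Phi_S^*$.

**Lemma 8.** *For fixed $\bar f\in\mathcal G$, define*

$$\mathcal A=\frac1n\mathbb E\|(f_S^*-\bar f)(X_S)\|^2_{W_S^{-1}},\qquad \Xi=\frac{\|\bar f\|^2}{t}+\mathcal A+\frac{\sigma^2\Gamma(t)}{nM}.$$

*Then*

$$\mathbb E\|(f_S^*-\widehat f)(X_S)\|^2_{F_S^{-1}}\le n\,\Xi,\tag{16}$$

$$\mathbb E\|\bar f-\widehat f\|^2_{\Omega^{-1}}\le nM\,\Xi,\tag{17}$$

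$$\mathbb E\log\det F_S\le\mathbb E\log\det W_S+\Gamma(t)/M.\tag{18}$$

*Proof.* Let $F_m=W_m+\Phi_m\Omega_{m-1}\Phi_m^*$ and $\Delta_m=\log(\det F_m/\det W_m)\ge0$. By the determinant lemma, $\Delta_m=\log\det(u\Omega_m^{-1})-\log\det(u\Omega_{m-1}^{-1})$. We have $W_m\succeq I$, and $\mathbb E[\Phi_m^*\Phi_m]$ is the compression of $nC$ to $\mathcal G$. Lemma A.2 therefore gives

$$\sum_{m\le M}\mathbb E\Delta_m\le\mathbb E\log\det\Big(I+u\sum_{m\le M}\Phi_m^*\Phi_m\Big)\le\Gamma(t).\tag{19}$$

Let $Q_j$ be the objective in (4), so that $Q_j(f)=\min Q_j+\|f-\widehat f_j\|^2_{\Omega_j^{-1}}$. Lemma A.1 gives $\min Q_m-\min Q_{m-1}=\|Y_m-\Phi_m\widehat f_{m-1}\|^2_{F_m^{-1}}$. Evaluating $Q_j$ at $\bar f$ yields

$$\|\bar f-\widehat f_j\|^2_{\Omega_j^{-1}}+\sum_{m\le j}\|Y_m-\Phi_m\widehat f_{m-1}\|^2_{F_m^{-1}}=\frac{\|\bar f\|^2}u+\sum_{m\le j}\|Y_m-\Phi_m\bar f\|^2_{W_m^{-1}}.$$

Given task $m$, its inputs and all earlier data, its noise vector is centered with covariance at most $\sigma^2I$. Cross terms thus vanish in expectation. The net contribution of this noise to the right side is at most

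$$\sigma^2\operatorname{tr}(W_m^{-1}-F_m^{-1})\le\sigma^2\operatorname{tr}\big(I-W_m^{1/2}F_m^{-1}W_m^{1/2}\big)\le\sigma^2\Delta_m,$$

by $F_m\succeq W_m\succeq I$ and $1-x\le-\log x$. For every $j\le M$ we conclude that

$$\mathbb E\|\bar f-\widehat f_j\|^2_{\Omega_j^{-1}}+\sum_{m\le j}\mathbb E\|(f^*_{S_m}-\widehat f_{m-1})(X_m)\|^2_{F_m^{-1}}\le nM\,\Xi.$$

This gives (17). The fresh task together with the first $m-1$ tasks has the same law as task $m$ together with those tasks. Averaging over $m_*$, the case $j=M$ gives (16), and (19) gives (18). □

## D PROOF OF THE CONDITIONAL EXCESS TRANSFER RISK BOUND

**Proof of Theorem 2.** Write $\ell=\tau T$, $H=\Psi^\top\Psi/n$ and $e=f_S^*-f^{(0)}$. Let $\beta_j[y]$ denote gradient descent from zero with labels $y$. Then $f^{(T)}=f^{(0)}+\psi^\top(\beta_T[e]+\beta_T[\varepsilon])$. The noise is centered given the inputs, so the risk is the sum of a bias and a variance. Let $a=\psi(X_1)$ and $H^-=H-aa^\top/n$.

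*Bias.* The residual vector is $v_j=e(X_S)-\Psi\beta_j[e]=(I-\tau K_S^\psi/n)^je(X_S)$. Let $\beta_j^-$ be the iterate computed without the first observation, still with normalization $1/n$. Then

$$\beta_{j+1}[e]-\beta^-_{j+1}=(I-\tau H^-)(\beta_j[e]-\beta_j^-)+\frac\tau n\,a\,v_{j,1}.$$

Hence $\|\beta_T[e]-\beta_T^-\|\le\frac\tau n\sum_{j<T}|v_{j,1}|$.

At an independent test input, replace $\beta_T[e]$ by $\beta_T^-$. Since $\beta_T^-$ is independent of $X_1$, we may then use $X_1$ as the test input. Finally, replace $\beta_T^-$ by $\beta_T[e]$ again. Exchangeability gives $\mathbb Ev_{j,1}^2=\mathbb E\|v_j\|^2/n=:d_j^2$, so by Minkowski's inequality

$$\big(\mathbb E\|e-\psi^\top\beta_T[e]\|^2_{L^2(P_S)}\big)^{1/2}\le d_T+\frac{2\tau}n\sum_{j<T}d_j.\tag{20}$$

For $0\le y\le1$ and $j\le T$,

$$(1-y)^{2j}\le\frac1{1+jy}\le\frac{1+T}{1+j}\cdot\frac1{1+Ty}.$$

Thus $d_j^2\le\frac{1+T}{1+j}\mathcal B$, where $\mathcal B=\frac1n\mathbb E\|e(X_S)\|^2_{(I+\kappa K_S^\psi)^{-1}}$. Also $\sum_{j<T}\sqrt{(1+T)/(1+j)}\le\sqrt{1+T}\,(2\sqrt T-1)\le2T$. So (20) is at most $(1+4\kappa)\sqrt{\mathcal B}$.

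*Variance.* We have $\beta_T[\varepsilon]=\eta(H)\Psi^\top\varepsilon/n$, where $\eta(x)=\tau\sum_{j<T}(1-\tau x)^j$. On $[0,1]$,

$$x\eta(x)^2\le\eta(x)\le\min\{\ell,1/x\}\le\frac{2\ell}{1+\ell x}.$$

The variance is therefore at most $\frac{2\sigma^2\ell}n\mathbb E\operatorname{tr}[\Sigma_S(I+\ell H)^{-1}]$. By $H\succeq H^-$, independence, the Sherman–Morrison formula and exchangeability,

$$\mathbb E\operatorname{tr}[\Sigma_S(I+\ell H)^{-1}]\le\mathbb E\,a^\top(I+\ell H^-)^{-1}a\le(1+\kappa)\,\mathbb E\,a^\top(I+\ell H)^{-1}a=\frac{1+\kappa}{\ell}\,\mathbb E\operatorname{df}(\ell H).$$

Since $\operatorname{df}(\ell H)=\operatorname{df}(\kappa K_S^\psi)$, this proves (8).

*Proof of (9).* Write $e=r_S+e'$ with $e'=\psi^\top(\bar\beta_S-\beta_0)$. All function norms below are in $L^2(P_S)$. For the target $r_S$ we have $d_j\le\|r_S\|$, so (20) is at most $(1+2\kappa)\|r_S\|$. As $r_S$ is orthogonal to the features and $\kappa\le1$,

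$$\mathbb E\|\psi^\top\beta_T[r_S]\|^2\le\big((1+2\kappa)^2-1\big)\|r_S\|^2\le8\kappa\|r_S\|^2.$$

For the target $e'$, Lemma A.1 gives $\mathcal B\le\|\beta_0-\bar\beta_S\|^2/\ell$. Using orthogonality once more, the total bias is at most $(1+16\kappa)\|r_S\|^2+50\|\beta_0-\bar\beta_S\|^2/\ell$. Lemma A.2 bounds the variance by $4\sigma^2\operatorname{df}(\ell\Sigma_S)/n$. □

## E PROOF OF THE UNIFORM EXCESS TRANSFER RISK BOUNDS

**Proof of Corollary 3.** Let $\widehat R(Z)$ be the average of $g_Z$ over the pre-training inputs, and let $\widehat Z$ minimize it over the admissible set $\mathcal Z_p$. The hypotheses of LSS supply the following facts.

- The features have norm at most one, $\|\beta_0\|\le R_0$ and $\|\bar\beta_S\|\le B$.
- The mean squared residual of the final representation satisfies $\rho_p\le B^2R(\widehat Z)$ (their condition (23) and Lemma 6).
- Some fixed $Z^*\in\mathcal Z_p$ has $R(Z^*)\lesssim p^{-\alpha}$ (their Lemma 9).
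- The class $\{g_Z:Z\in\mathcal Z_p\}$ has a sup-norm $1/M_0$-net of size $\mathcal N$ with $\log\mathcal N=\widetilde O(pd)$ (their Theorem 8 and Lemma 11).

For each $Z$, $\widehat R(Z)$ averages $M_0$ independent per-task variables in $[0,1]$ with mean $R(Z)$. On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\mathbb Ee^{M_0(R/2-\widehat R)}\le1$ and $\mathbb Ee^{M_0(\widehat R-2R)}\le1$.

Put $L=\log(2\mathcal N/\delta)/M_0$. With probability at least $1-\delta$, we have $R\le2\widehat R+2L$ on the net and $\widehat R(Z^*)\le2R(Z^*)+L$. On this event,

$$R(\widehat Z)\le2\widehat R(\widehat Z)+2L+3/M_0\le4R(Z^*)+4L+3/M_0.$$

Now average (9) and use $\operatorname{df}(\tau T\Sigma_S)\le\min\{p,\tau T\}$. □

**Proof of Theorem 4.** Two estimates hold in both variants. First, $\mathbb E\log\det W_S\le\Gamma(s)$. This follows from (15), using $K_S^{\phi_Z}\preceq K_S$ in Variant I and Lemma 7 in Variant II. Second, $W_S\succeq I$ implies

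$$\mathcal A\le2\|f_0-\bar f\|_C^2+2\mathcal A_h,\qquad \mathcal A_h:=\frac1n\mathbb E\|h_S(X_S)\|^2_{W_S^{-1}}\le V^2.\tag{21}$$

*Part (a).* By Cauchy–Schwarz, $(h_S-P_Zh_S)(x)^2\le V^2g_Z(x)$. Lemma A.1, applied with the coefficients of $P_Zh_S$, gives $\mathcal A_h\le V^2R(Z)+V^2/s$. Take $\bar f=f_Z$ if $t\ge1$, and $\bar f=0$ otherwise. Proposition 1 and (21) give

$$\mathbb E\,\Xi\lesssim\mathcal T(s,t)+V^2\bar p^{-\alpha}+B^2\bar p^{-b}.$$

Since $\Omega\preceq uI$ and $un=t/M\le1$, we have $F_S\preceq W_S+I\preceq2W_S$. In (8), $I+\kappa K_S^\psi=W_S$ and $\kappa\le1$. By (16), $2\mathcal R\le50\,\mathbb E\,\Xi+4\sigma^2\Gamma(s)/n$.

*Part (b), first sketch.* Condition on the fresh task and its inputs, and apply Lemma 7 with $\xi=\phi$, $w=h_S$ and $a=s/n$. With (15) this gives $\mathbb E\mathcal A_h\lesssim V^2(1/s+p^{-b})\lesssim V^2/s$. Take $\bar f=f_0$ if $t\ge1$, and $\bar f=0$ otherwise. Then (21) gives $\mathbb E\,\Xi\lesssim\mathcal T:=\mathcal T(s,t)$.

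*Second sketch.* Let $\xi=u^{-1/2}\Omega^{1/2}\phi$. Then $\|\xi\|\le1$, $K_S^\xi\preceq K_S$ and $F_S=W_S+uK_S^\xi$. In (8) we now have $\kappa\le2$ and

$$I+\kappa K_S^\psi=\widetilde F:=W_S+uK_S^{\psi_2}.$$

Put $y=(\bar f-\widehat f)(X_S)$ and $D_S=\|y\|^2_{F_S^{-1}}$. We use two bounds on $D_S$:

$$\mathbb ED_S\le4n\,\mathbb E\,\Xi,\qquad D_S\le\|\bar f-\widehat f\|^2_{\Omega^{-1}}.\tag{22}$$

The first follows from (16), $F_S\succeq W_S$ and the triangle inequality. The second is Lemma A.1 with the coefficient $u^{1/2}\Omega^{-1/2}(\bar f-\widehat f)$.

By Lemma A.1, $D_S=\|y-y_w\|^2_{W_S^{-1}}+\|w\|^2/u$ for some $w$, where $y_w=(\langle w,\xi(X_{S,i})\rangle)_i$. This $w$ does not depend on the Gaussian coefficients of $\psi_2$. Moreover,

$$\|y\|^2_{\widetilde F^{-1}}\le2\|y-y_w\|^2_{W_S^{-1}}+2\|y_w\|^2_{(I+uK_S^{\psi_2})^{-1}}.$$

Averaging over those coefficients with Lemma 7,

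$$\mathbb E\|y\|^2_{\widetilde F^{-1}}\le2\,\mathbb E\big[D_S\,(8+une^{-q}+\chi_S)\big],\qquad \chi_S=\frac{u\operatorname{tail}_q(K_S)}{q+1}.$$

Since $un=t/M\le p^b$, we have $une^{-q}\lesssim1$. The variables $\chi_S$ and $D_S$ may be large on the same tasks. The constraint on $t$ leaves two cases.

- If $t\le Mp$, then $\chi_S\le un/(q+1)\le12$ for every task. The first bound in (22) gives $\mathbb E[\chi_SD_S]\lesssim n\mathcal T$.
- If $t\le p^b$, then $\mathbb E\chi_S\lesssim1/M$ by (15). The variable $\chi_S$ depends only on the fresh inputs, so it is independent of $\|\bar f-\widehat f\|^2_{\Omega^{-1}}$. The second bound in (22) and (17) give $\mathbb E[\chi_SD_S]\lesssim M^{-1}\cdot nM\mathcal T$.

In both cases $\mathbb E\|y\|^2_{\widetilde F^{-1}}\lesssim n\mathcal T$. As $\widetilde F\succeq W_S$,

$$\frac1n\mathbb E\|(f_S^*-\widehat f)(X_S)\|^2_{\widetilde F^{-1}}\le2\,\mathbb E\mathcal A+\frac2n\mathbb E\|y\|^2_{\widetilde F^{-1}}\lesssim\mathcal T.$$

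*Variance.* By Lemmas A.2 and 7, the relation $I+uK_S^\xi\preceq F_S$, and (18),

$$\mathbb E\operatorname{df}(\kappa K_S^\psi)\le\mathbb E\log\det W_S+\mathbb E\log\det(I+uK_S^\xi)\le2\Gamma(s)+\Gamma(t)/M.$$

Substituting the last two displays into (8) completes the proof. □

**Proof of Corollary 5.** Let $x=NA^2/\sigma^2$ and $0<y\le\nu(A,N)$. Lemma A.2 gives

$$\frac{\sigma^2\Gamma(y)}N\lesssim\frac{A^2}x\min\{x,x^{1/(b+1)}\}\le\mathcal E(A,N).$$

Considering $x\le1$ and $x>1$ separately shows that $A^2/(1+\nu(A,N))\le\mathcal E(A,N)$. Capping $\nu$ at a level $L$ adds at most $A^2/L$. Apply these facts with $(A,N)=(V,n)$ and $(B,nM)$, noting that $\nu(A,N)\le N$ already holds. □

## F PROOF OF THE MINIMAX RATES

**Proof of Theorem 6.** The upper bounds follow from Corollary 5, because $1/M\le\bar p^{-b}$. For the lower bounds it suffices to treat each term separately. In each construction we bound an average risk, which is at most the worst-case risk.

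Fix points $x_0,x_1,\dots$ at mutual distance at least $2$. Their kernel sections are orthonormal. Every construction has a pooled input law with mass $w\le(2J)^{-b}$ on each of $J$ of these points, and the remaining mass on $x_0$. These masses are the nonzero eigenvalues of $C$, so the spectral condition holds. For signs $\omega\in\{\pm1\}^J$ define

$$f_\omega^A=AJ^{-1/2}\sum_{j=1}^J\omega_j\,k(\cdot,x_j),\qquad \|f_\omega^A\|=A.$$

Let $P_{J,w}$ put mass $w$ on each of $x_1,\dots,x_J$ and the rest on $x_0$.

### F.1 Terms that apply to every learner

We use Assouad's method (Tsybakov, 2009, Chapter 2). Consider $N$ observations of $f_\omega^A$ with inputs from $P_{J,w}$ and uniform signs. Let the noise have density $\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$. The derivative of its square root has squared $L^2$ norm $\pi^2/(4\sigma^2)$. Its shifts by $\pm\theta$ therefore have Hellinger affinity at least $1-5\theta^2/\sigma^2$.

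Take $\theta^2=A^2/J$ and suppose that

$$Nw\min\{1,\,5\theta^2/\sigma^2\}\le1/2.\tag{23}$$

Two sample laws $P,Q$ that differ in one sign then have affinity at least $1/2$. Le Cam's inequality $\int\min\{dP,dQ\}\ge\frac12\big(\int\sqrt{dP\,dQ}\big)^2$ bounds their overlap below by $1/8$. Since $(y-\theta)^2+(y+\theta)^2\ge2\theta^2$, every estimator has average squared error at least $\theta^2/8$ at each $x_j$. Its squared $L^2$ error is thus at least $wA^2/8$ on average.

Condition (23) holds for $J=1$ and $w=2^{-b}/N$. It also holds for $J=\lceil(5NA^2/\sigma^2)^{1/(b+1)}\rceil$ and $w=(2J)^{-b}$. The better choice gives error $\gtrsim\mathcal E(A,N)$.

First let each task draw its own signs, with $A=V$ and $f_0=0$. The training data are independent of the fresh signs, so $N=n$ and the risk is $\gtrsim\mathcal E(V,n)$. Next let all tasks equal $f_0=f_\omega^B$. The learner sees at most $5nM$ observations, so the risk is $\gtrsim\mathcal E(B,5nM)\ge\mathcal E(B,nM)/5$.

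### F.2 Terms that apply to every shared space

From here on the labels are noiseless. Let $J=2p$. The restriction of $\mathcal F$ to $x_1,\dots,x_J$ is a subspace of $\mathbb R^J$ of dimension at most $p$. An independent uniform sign vector has expected squared distance at least $J-p=J/2$ from it.

Let every task have input law $P_{J,w}$ with $w=(2J)^{-b}$, and its own independent function $f_\omega^V$. Then $2\mathcal R\ge wV^2/2\gtrsim V^2p^{-b}$.

Next let all tasks share $f_0=f_\omega^B$, and take $w=\min\{(2J)^{-b},1/(4MJ)\}$. With probability $Jw$ a task has inputs uniform on $x_1,\dots,x_J$. Otherwise all its inputs equal $x_0$. With probability at least $1/2$, all $2M$ training tasks are of the second kind, and on this event $\mathcal F$ is independent of $\omega$. Hence

$$2\mathcal R\ge wB^2/4\gtrsim B^2/\max\{p^b,Mp\}.$$

Together with Section F.1, this proves (14).

### F.3 Terms that apply to inducing points

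Call $x_i$ *covered* if an inducing point lies at distance less than $1$ from it. At most $p$ points are covered, and every function in $\mathcal H_{k,Z}$ vanishes at the others.

Let $J=\min\{2p,\lceil(4M)^{1/b}\rceil\}\asymp\bar p$ and $w=(2J)^{-b}$. Take $J$ disjoint blocks of $2p$ points from $x_1,x_2,\dots$. Draw $a_j$ uniformly from block $j$, independently and once for the whole task distribution. For each $j\le J$, a task has type $j$ with probability $w$, and then all its inputs equal $a_j$. All other tasks have their inputs at $x_0$.

We consider two labelings.

- A task of type $j$ has $f_S^*=Vk(\cdot,a_j)$, the other tasks have $f_S^*=0$, and $f_0=0$.
- Every task has $f_S^*=f_0=BJ^{-1/2}\sum_jk(\cdot,a_j)$.

In both, only tasks of type $j$ carry information about $a_j$.

If $J=2p$, at least $J/2$ of the points $a_j$ are uncovered. Otherwise $w\le1/(4M)$, so type $j$ is absent from training with probability at least $1/2$. On that event $a_j$ is independent of $Z$, and it is uncovered with probability at least $1/2$. In either case, at least $J/4$ of the points $a_j$ are uncovered in expectation.

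The first labeling gives $2\mathcal R\ge JwV^2/4\gtrsim V^2\bar p^{-\alpha}$. The second gives $2\mathcal R\ge wB^2/4\gtrsim B^2\bar p^{-b}$. Together with Section F.1, this proves (13). □
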